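\documentclass[letterpaper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\renewcommand{\labelenumi}{(\roman{enumi})}
\DeclareMathOperator{\diag}{diag}
\newcommand{\NE}{\mathcal{N}}
\newcommand{\Ind}{\mathcal{I}}
\newcommand{\IUt}{\mathtt{IU}}
\newcommand{\IPt}{\mathtt{IP}}
\allowdisplaybreaks

\begin{document}

\title{SIS Epidemics under Replicator Dynamics on Positive Semidefinite Networks:\\ Global Stability and Bifurcation Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
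\maketitle

\begin{abstract}
We study an SIS epidemic on a connected network of groups whose members decide, through replicator dynamics, whether to use costly and partially effective protection. Satapathi, Dhar, Hota and Srivastava determined the locally stable equilibria for one group. For the degree-based network version, convergence of the coupled dynamics has been observed in simulations. We prove a global result for any number of groups, assuming a common recovery rate, a reciprocal and positive semidefinite contact matrix, and that infected individuals prefer protection. Costs, efficacies and learning rates are arbitrary and may differ between groups. Every interior trajectory converges to a Nash equilibrium. Above the epidemic threshold, the stable equilibria are exactly the endemic Nash equilibria. They share one force of infection, and for generic costs there is only one. The theorem covers the one-group and degree-based models at every ratio of timescales. Among reciprocal networks above the threshold, positive semidefiniteness is also necessary for these conclusions to hold for all behavioral parameters. Finally, we give a two-group example in which unequal recovery rates lead to a Hopf bifurcation, beyond which almost no trajectory converges.
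\end{abstract}

\section{Introduction}

Many infections leave no lasting immunity, and the susceptible-infected-susceptible (SIS) model is the basic description of their spread. When contact rates are fixed, its long-run behavior on a connected network is known: the disease either dies out or approaches a unique endemic level \cite{lajmanovich}. Transmission, however, depends on choices. People take precautions when the risk is high and drop them when it is low, and they need time to adjust. Population games and evolutionary dynamics \cite{sandholm} describe this adjustment. The resulting feedback can produce oscillations, as happens in an SEIR model \cite{khazaei} and when payoffs include social influence \cite{frieswijk}. It is therefore natural to ask when disease and behavior settle down together.

Satapathi, Dhar, Hota and Srivastava \cite{source} coupled a homogeneous SIS epidemic with replicator dynamics for the protection decisions of susceptible and infected individuals. Their main result \cite[Proposition 1]{source} gives the existence and local stability of the equilibria. The journal version adds an index argument for global attractivity \cite[Remark 1]{journal}. That argument applies on the plane where all infected individuals are protected, in the regimes that have no equilibrium with partial adoption. Planar methods have also been used for related adaptive models \cite{achterberg}. Recent work treats competing viruses \cite{catalano} and local stability under logit learning \cite{maitra}. Martins, Cert\'orio and La \cite{martins} use passivity to stabilize an SIRS epidemic, with payoffs that a planner designs for this purpose.

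For heterogeneous populations, the analysis has largely relied on timescale separation. Liu, Zhao and Zhu \cite{liu} take the epidemic to be the faster process. The work closest to ours is that of Satapathi and Hota \cite{network}, who extend the model of \cite{source} to degree-based mean-field networks. They let behavior become infinitely fast and prove existence and uniqueness of the endemic equilibrium of the reduced system above the epidemic threshold. They illustrate convergence of the coupled dynamics numerically. To our knowledge, it has not been proved.

In this paper we prove global convergence without timescale separation. We consider $n$ groups with a common recovery rate, on a connected network whose contact matrix is reciprocal and positive semidefinite. The models of \cite{source} and \cite{network} have contact matrices of rank one and belong to this class. Theorem \ref{thm:main} shows that every interior trajectory of the $3n$-dimensional system converges, and it decides the stability of every equilibrium, including the nonhyperbolic ones. We then show that the theorem fails for suitable behavioral parameters on every other reciprocal network above the epidemic threshold (Proposition \ref{prop:network}), and that it can fail when recovery rates differ (Proposition \ref{prop:hopf}).

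The proof writes the system as a feedback loop of passive parts. Passivity of the replicator dynamics is known \cite{mabrok}, but we do not cut the loop between behavior and disease. We combine the behavior of each group with its susceptible pool, and we treat transmission over the network as the remaining part. Our storage function for a group follows an idea used for Duhem hysteresis operators \cite{ouyang}, namely to move along a curve of instantaneous response until it meets a reference curve. The estimate for the network rests on a majorization argument of Hardy--Littlewood--P\'olya type \cite{hlp}. It is a dynamic relative of the Friedland--Karlin inequalities \cite{friedland} and of the convexity of the effective reproduction number, which holds under the same condition on the contact matrix \cite{delmas}.

\section{Networked SIS Epidemic and Evolutionary Behavioral Model}

The population is divided into groups $i=1,\dots,n$. Let $y_i$ be the infected fraction of group $i$ and let $s_i:=1-y_i$. As in \cite{source,network}, $z_{S,i}$ and $z_{I,i}$ are the unprotected fractions among its susceptible and infected members. The state is $x=(y,z_S,z_I)\in[0,1]^{3n}$. Inequalities between vectors are componentwise.

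A member of group $i$ meets members of group $j$ at rate $A_{ij}\ge 0$. The matrix $A$ is nonzero and irreducible. An infected member of group $j$ has transmissibility $\beta_{u,j}$ when unprotected and $\beta_{p,j}$ when protected, where $\beta_{u,j}\ge\beta_{p,j}>0$. The \emph{force of infection} on group $i$ is
\begin{equation}\label{eq:force}
\Lambda_i:=\sum_j A_{ij}\big(\beta_{u,j}z_{I,j}+\beta_{p,j}(1-z_{I,j})\big)y_j=(By)_i+e_i,
\end{equation}
where
\[
B:=A\diag(\beta_p),\qquad e_i:=\sum_jA_{ij}(\beta_{u,j}-\beta_{p,j})z_{I,j}y_j\ge0 .
\]
We write $\rho(B)$ for the spectral radius of $B$.

For a susceptible individual, protection costs $c_{P,i}>0$ and multiplies the risk of infection by $\alpha_i\in(0,1)$. Infection brings a loss $L_i>0$. The payoff is thus $-L_i\Lambda_i$ without protection and $-c_{P,i}-L_i\alpha_i\Lambda_i$ with it. An infected individual receives $-c_{\IUt,i}$ without protection and $-c_{\IPt,i}$ with it, where $c_{\IUt,i}>c_{\IPt,i}$. Individuals imitate others of the same group and health status, on a timescale $\epsilon_i>0$. Put
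\[
\theta_i:=\frac{c_{P,i}}{L_i(1-\alpha_i)},\qquad
\kappa_i:=\frac{L_i(1-\alpha_i)}{\epsilon_i},\qquad
\nu_i:=\frac{c_{\IUt,i}-c_{\IPt,i}}{\epsilon_i}.
\]
These are arbitrary positive numbers, and together with $\alpha_i$ we call them the \emph{behavioral parameters}. With recovery rate $\gamma>0$, the coupled dynamics are
\begin{subequations}\label{eq:sys}
\begin{align}
\dot y_i&=(1-y_i)\,a_i\Lambda_i-\gamma y_i,\qquad a_i:=\alpha_i+(1-\alpha_i)z_{S,i},\label{eq:y}\\
\dot z_{S,i}&=\kappa_i\,z_{S,i}(1-z_{S,i})(\theta_i-\Lambda_i),\label{eq:zs}\\
\dot z_{I,i}&=-\nu_i\,z_{I,i}(1-z_{I,i}).\label{eq:zi}
\end{align}
\end{subequations}
The model of \cite{source} is the case $n=1$, $A=1$.

The set $\{y=0\}$ is invariant, and imitation cannot introduce an action that nobody uses. We therefore study trajectories that start in
\[
\Omega:=\{x\in[0,1]^{3n}\mid y\neq0,\ z_S\in(0,1)^n,\ z_I\in[0,1)^n\}.
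\]

\begin{lemma}[Invariance and positivity]\label{lem:basic}
The sets $[0,1]^{3n}$ and $\Omega$ are forward invariant under \eqref{eq:sys}. If $y(0)\ne0$, then $y(t)\in(0,1)^n$ for $t>0$ and $\liminf_{t\to\infty}s_i(t)>0$. If $z_I(0)\in[0,1)^n$, then $z_I(t)$ decreases to $0$ and
\begin{equation}\label{eq:e}
\int_0^\infty e_i\,dt\le C\sum_j\big|\ln(1-z_{I,j}(0))\big|,
\end{equation}
where $C$ depends only on the parameters.
\end{lemma}

\begin{proof}
The faces on which a component of $z_S$ or $z_I$ equals $0$ or $1$ are invariant. Also, $\dot y_i\ge0$ at $y_i=0$ and $\dot y_i<0$ at $y_i=1$. Hence the cube is invariant. Let $C_0$ bound all $\gamma+\Lambda_i$ on the cube. Then $\dot y\ge(\diag(\alpha)B-C_0I)y$ and $\dot s_i\ge\gamma-C_0s_i$. Since $B$ is irreducible, comparison with these linear equations gives the claims on $y$ and $s$, and with them the invariance of $\Omega$. Finally, \eqref{eq:zi} gives $z_{I,j}\downarrow0$ and $\frac{d}{dt}\ln(1-z_{I,j})=\nu_jz_{I,j}$. Integration yields \eqref{eq:e}.
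\end{proof}

Let $m_i>0$ be the size of group $i$. The network is \emph{reciprocal} if $m_iA_{ij}=m_jA_{ji}$ for all $i,j$, which says that contacts are mutual.

\begin{assumption}[Positive semidefinite network]\label{ass:psd}
The network is reciprocal, and the symmetric matrix $\diag(m)A$ is positive semidefinite.
\end{assumption}

Put $w_i:=m_i\beta_{p,i}$ and $Q:=\diag(w)B$. For a reciprocal network, $Q$ is symmetric and congruent to $\diag(m)A$, while $B$ is similar to $\diag(w)^{-1/2}Q\diag(w)^{-1/2}$. Such a network therefore satisfies Assumption \ref{ass:psd} if and only if $B$ has no negative eigenvalue. In that case $Q$ is positive semidefinite and has no zero row, so $B_{ii}>0$ for all $i$.

\begin{remark}
Suppose that members of group $i$ make contacts in venue $k$ at rate $d_{ik}$, and that mixing within each venue is proportionate. Then
\[
A_{ij}=\sum_k\frac{d_{ik}\,m_jd_{jk}}{\sum_lm_ld_{lk}},
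\]
so $\diag(m)A$ is a Gram matrix and Assumption \ref{ass:psd} holds. A single venue gives the degree-based model. By diagonal dominance, the assumption also holds on any reciprocal network in which every group makes at least half of its contacts internally.
\end{remark}

\section{Global Stability and Bifurcation Analysis}

We begin with the long-run behavior of \eqref{eq:sys} under Assumption \ref{ass:psd}. Afterwards we show how stability is lost when the hypotheses are relaxed.

\subsection{Equilibrium Characterization and Global Stability}

An equilibrium of \eqref{eq:sys} is a \emph{Nash equilibrium} if only best responses are used. This means that $z_I=0$ and, for every $i$,
\begin{equation}\label{eq:nash}
\Lambda_i<\theta_i\ \Rightarrow\ z_{S,i}=1,\qquad \Lambda_i>\theta_i\ \Rightarrow\ z_{S,i}=0 .
\end{equation}
The only disease-free Nash equilibrium is $\mathbf{E1}:=(0,\mathbf 1,0)$. Let $\NE$ be the set of \emph{endemic} Nash equilibria, those with $y\ne0$. By Lemma \ref{lem:basic}, they satisfy $y\in(0,1)^n$.

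Throughout, \emph{stable} means Lyapunov stable relative to the state space $[0,1]^{3n}$. An equilibrium is \emph{globally asymptotically stable on $\Omega$} if it is stable and attracts every trajectory that starts in $\Omega$.

\begin{theorem}[Global convergence and stability]\label{thm:main}
Let Assumption \ref{ass:psd} hold. For all values of the behavioral parameters, the dynamics \eqref{eq:sys} have the following properties.
\begin{enumerate}
\item If $\rho(B)\le\gamma$, then $\mathbf{E1}$ is globally asymptotically stable on $\Omega$, and every other equilibrium is unstable.
\item If $\rho(B)>\gamma$, then $\NE$ is nonempty, and the force of infection takes the same value $\lambda$ at all its points. Every trajectory starting in $\Omega$ converges to a point of $\NE$. An equilibrium is stable if and only if it belongs to $\NE$.
\item In case (ii), let $\Ind:=\{i\mid\lambda_i=\theta_i\}$ be the set of indifferent groups. If the columns of $B$ indexed by $\Ind$ are linearly independent, then $\NE$ is a single point, which is globally asymptotically stable on $\Omega$. This condition holds if $A$ is nonsingular, or if $|\Ind|\le1$, or if $\theta$ lies outside a finite union of hyperplanes determined by $B$.
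\end{enumerate}
\end{theorem}

We prove the theorem in the Appendix. Table \ref{tab:summary} collects its conclusions together with those of the next subsection.

\begin{table}[ht]
\centering
\caption{Long-run behavior of the coupled dynamics.}\label{tab:summary}
{\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|c|p{6.3cm}|}
\hline
Reciprocal network & Recovery rates & Regime & Conclusion\\ \hline\hline
positive semidefinite & equal & $\rho(B)\le\gamma$ & $\mathbf{E1}$ is globally asymptotically stable on $\Omega$\\ \hline
positive semidefinite & equal & $\rho(B)>\gamma$ & all trajectories in $\Omega$ converge to points of $\NE$; these are stable; $\lambda$ is unique\\ \hline
indefinite & equal & $\rho(B)>\gamma$ & stability of all points of $\NE$ and uniqueness of $\lambda$ each fail for some parameters\\ \hline
positive semidefinite & unequal & Proposition \ref{prop:hopf} & almost no trajectory converges if $\kappa_1>80/3$\\ \hline
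\end{tabular}}
\end{table}

\subsection{Loss of Stability and Bifurcation Analysis}

The first result does not require reciprocity.

\begin{proposition}[Necessity of the spectral condition]\label{prop:network}
Let $\rho(B)>\gamma$.
\begin{enumerate}
\item If $B$ has an eigenvalue outside $[0,\infty)$, then for some behavioral parameters \eqref{eq:sys} has an unstable endemic Nash equilibrium.
\item If $B$ has a negative eigenvalue, then for some behavioral parameters \eqref{eq:sys} has two endemic Nash equilibria with different forces of infection.
\end{enumerate}
Consequently, on a reciprocal network, the conclusions of Theorem \ref{thm:main}(ii) hold for all behavioral parameters if and only if Assumption \ref{ass:psd} holds.
\end{proposition}

The multiplicity in (ii) comes from free riding, since different groups can take on the burden of protection. The smallest eigenvalue plays a similar role in static network games with strategic substitutes \cite{bramoulle}.

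The common recovery rate, which \cite{network} also assumes, cannot be dropped from the theorem even when $B$ has rank one.

\begin{proposition}[Hopf bifurcation under unequal recovery rates]\label{prop:hopf}
Let $n=2$, $B_{ij}=2$ for all $i,j$, $\alpha_1=1/9$ and $\theta_1=1<\theta_2$. Replace $\gamma$ in \eqref{eq:y} by $\gamma_1=1$ for the first group and $\gamma_2=3$ for the second. Then there is exactly one endemic Nash equilibrium. It is locally asymptotically stable for $\kappa_1<80/3$. At $\kappa_1=80/3$, a simple pair of eigenvalues crosses the imaginary axis transversally. For $\kappa_1>80/3$ the equilibrium is unstable, and the initial states whose trajectories converge form a set of Lebesgue measure zero.
\end{proposition}

Both propositions are proved in the Appendix.

\section{Homogeneous and Degree-Based Dynamics without Timescale Separation}

We now apply Theorem \ref{thm:main} to the two models that motivated it.

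\subsection{Homogeneous population}

Let $n=1$ and $A=1$. In the notation of \cite{source}, put
\[
y_u^*:=1-\frac{\gamma}{\beta_p},\quad y_p^*:=1-\frac{\gamma}{\alpha\beta_p},\quad y^*_{\rm int}:=\frac{\theta}{\beta_p},\quad
z^*_{S,\rm int}:=\frac1{1-\alpha}\Big[\frac{\gamma}{\beta_p(1-y^*_{\rm int})}-\alpha\Big].
\]

\begin{corollary}[Global stability in one population]\label{cor:one}
For every $\epsilon>0$, the following equilibrium is globally asymptotically stable on $\Omega=(0,1]\times(0,1)\times[0,1)$:
\begin{enumerate}
\item $\mathbf{E1}=(0,1,0)$, if $y_u^*\le0$;
\item $\mathbf{E2}=(y_u^*,1,0)$, if $0<y_u^*\le y^*_{\rm int}$;
\item $\mathbf{E3}=(y^*_{\rm int},z^*_{S,\rm int},0)$, if $y_p^*<y^*_{\rm int}<y_u^*$;
\item $\mathbf{E4}=(y_p^*,0,0)$, if $y^*_{\rm int}\le y_p^*$.
\end{enumerate}
\end{corollary}

\begin{proof}
In each regime the listed point is an equilibrium satisfying \eqref{eq:nash}. Since $A$ is nonsingular and $\rho(B)=\beta_p$, Theorem \ref{thm:main} applies.
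\end{proof}

Thus each locally stable equilibrium in \cite[Proposition 1]{source} attracts all of $\Omega$. That proposition lists the three cases of equality as unstable. The Jacobian has a zero eigenvalue there, and the corollary shows that these equilibria are stable relative to the state space.

\subsection{Degree-based networks}

In \cite{network}, the groups are indexed by their degree $d$, and $m_d$ is the degree distribution, with mean $\bar d$. The contact rates are $A_{dd'}=dd'm_{d'}/\bar d$. The parameters $c_P$, $L$ and $\alpha$ do not depend on $d$.

\begin{corollary}[Global stability on degree-based networks]\label{cor:degree}
Consider the degree-based model with finitely many degrees, $\beta_{u,d}\ge\beta_{p,d}>0$, and any timescales $\epsilon_d>0$. If $\sum_dd^2m_d\beta_{p,d}/\bar d\le\gamma$, then $\mathbf{E1}$ is globally asymptotically stable on $\Omega$. Otherwise there is a unique endemic Nash equilibrium, and it is globally asymptotically stable on $\Omega$.
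\end{corollary}

\begin{proof}
The matrix with entries $m_dA_{dd'}=(dm_d)(d'm_{d'})/\bar d$ is positive semidefinite. The matrix $B$ has rank one, so $\rho(B)$ equals its trace, which is the sum in the statement. Since $\lambda_d$ is proportional to $d$ and $\theta_d$ is constant, $|\Ind|\le1$.
\end{proof}

The endemic equilibrium is the one identified in \cite[Theorem 1]{network}. Corollary \ref{cor:degree} adds its stability and the convergence of the full dynamics.

\begin{remark}
Up to a rescaling of time, the slow-fast systems in \cite{source,network} are instances of \eqref{eq:sys} with small or large $\epsilon$. The large oscillations simulated in \cite{source} therefore die out for every fixed $\epsilon>0$. We claim no rate of convergence, and our results do not concern the discontinuous reduced systems at $\epsilon=0$.
\end{remark}

\section{Conclusions}

We determined the global behavior of an SIS epidemic coupled with replicator dynamics, for positive semidefinite contact networks and a common recovery rate. Differences in costs, efficacy and learning speed do not sustain oscillations in this setting, since every interior trajectory converges to a Nash equilibrium. Among reciprocal networks above the epidemic threshold, the positive semidefinite ones are exactly those on which all endemic Nash equilibria are stable for all behavioral parameters. Unequal recovery rates can destroy convergence with only two groups. We leave open which nonreciprocal networks share these properties, and how much the recovery rates may differ before convergence fails.

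\section*{Appendix}

We use Barbalat's lemma \cite[Lemma 8.2]{khalil}: if $\phi$ is uniformly continuous on $[0,\infty)$ and $\int_0^t\phi$ has a finite limit, then $\phi(t)\to0$. In particular, if a function converges and its second derivative is bounded, then its first derivative tends to zero.

In Parts A and B, Assumption \ref{ass:psd} holds and $x^*=(y^*,z_S^*,0)$ is a fixed point of the set $\NE$, with $\lambda:=By^*>0$. That $\NE$ is nonempty when $\rho(B)>\gamma$ is shown independently in Part C. Define the effective susceptible fraction $J_i:=a_is_i$, and mark values at $x^*$ with a star. Then
\begin{equation}\label{eq:J}
\dot y_i=J_i\Lambda_i-\gamma y_i,\qquad J_i^*\lambda_i=\gamma y_i^* .
\end{equation}
We estimate the products $(\Lambda_i-\lambda_i)(J_i-J_i^*)$ from above within each group, and from below after summing over the network and integrating in time.

\subsection*{A. Passivity of a group}

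Fix a group and omit its index. In the coordinate $\xi:=\kappa^{-1}\ln\frac{z_S}{1-z_S}$, equations \eqref{eq:y} and \eqref{eq:zs} read
\begin{equation}\label{eq:node}
\dot s=\gamma(1-s)-f(\xi)s\Lambda,\qquad \dot\xi=\theta-\Lambda,\qquad f(\xi):=\alpha+\frac{1-\alpha}{1+e^{-\kappa\xi}} .
\end{equation}
Define
\[
r(\xi):=\frac{\gamma}{\gamma+\lambda f(\xi)},\qquad g(\xi):=f(\xi)r(\xi).
\]
The functions $f$ and $g$ are strictly increasing, and $r$ is strictly decreasing. All three are smooth and Lipschitz, and they approach their limits at $\pm\infty$ exponentially fast.

Let $\xi^*\in[-\infty,\infty]$ correspond to $z_S^*$. Then $r(\xi^*)=s^*$ and $g(\xi^*)=J^*$. By \eqref{eq:nash}, $\xi^*=+\infty$ if $\theta>\lambda$, and $\xi^*=-\infty$ if $\theta<\lambda$. Hence, for every $\eta\in\mathbb R$,
\begin{equation}\label{eq:signs}
(\theta-\lambda)\big(J^*-g(\eta)\big)\ge0,\qquad \big(r(\eta)-s^*\big)\ln\frac\theta\lambda\ge0 .
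\end{equation}
The function
\[
\Phi(\xi):=\int_{\xi^*}^{\xi}\big(g(\zeta)-J^*\big)\,d\zeta
\]
is finite on $\mathbb R$, even if $\xi^*$ is infinite. It tends to $0$ as $\xi\to\xi^*$, and it increases strictly as $\xi$ moves away from $\xi^*$.

For $(s,\xi)\in(0,1]\times\mathbb R$, define $\eta=\eta(s,\xi)$ by
\begin{equation}\label{eq:eta}
\ln\frac{\lambda s}{\theta\,r(\eta)}=\int_\eta^\xi f(\zeta)\,d\zeta .
\end{equation}
To see that $\eta$ is well defined, put $G(\eta):=\ln r(\eta)-\int_0^\eta f$. Then \eqref{eq:eta} reads $G(\eta)=\ln(\lambda s/\theta)-\int_0^\xi f$, and $G'=r'/r-f\le-\alpha$. So there is a unique solution, and it is smooth in $(s,\xi)$. Moreover,
\begin{equation}\label{eq:gap}
\alpha|\xi-\eta|\le|G(\eta)-G(\xi)|=\Big|\ln\frac{\lambda s}{\theta\,r(\xi)}\Big| .
\end{equation}
When we differentiate the equation for $G(\eta)$ along \eqref{eq:node}, the input $\Lambda$ cancels:
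\begin{equation}\label{eq:etadot}
G'(\eta)\,\dot\eta=\frac{\dot s}{s}-f(\xi)\dot\xi=\gamma\frac{1-s}{s}-\theta f(\xi).
\end{equation}
The storage function and the dissipation rate are
\begin{align*}
W(s,\xi)&:=\Phi(\xi)+s-r(\eta)-\int_\eta^\xi g(\zeta)\,d\zeta-s^*\ln\frac\theta\lambda,\\
D(s,\xi)&:=\gamma\big(s-r(\eta)\big)^2+(\theta-\lambda)\big(J^*-g(\eta)\big).
\end{align*}
Both terms of $D$ are nonnegative, the second by \eqref{eq:signs}.

\begin{lemma}[Passivity of a group]\label{lem:group}
The function $W$ has the following properties:
\begin{enumerate}
\item $\dot W\le-(\Lambda-\lambda)(J-J^*)-D$ along \eqref{eq:node};
\item $W(s,\xi)\ge\Phi(\xi)\ge0$;
\item $W(s,\xi)\to0$ as $(s,\xi)\to(s^*,\xi^*)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\hat r:=r(\eta)$.

(i) Since $g(\eta)-r'(\eta)=-\hat r\,G'(\eta)$, we have $\dot W=\dot s-J^*\dot\xi-\hat r\,G'(\eta)\dot\eta$. Inserting \eqref{eq:node}, \eqref{eq:etadot} and $J=f(\xi)s$ gives
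\[
\dot W+(\Lambda-\lambda)(J-J^*)=\gamma\frac{1-s}{s}(s-\hat r)-f(\xi)(\lambda s-\theta\hat r)-(\theta-\lambda)J^* .
\]
The definition of $r$ gives $\lambda f(\eta)=\gamma(1-\hat r)/\hat r$, so
\[
f(\eta)(\lambda s-\theta\hat r)=\gamma\frac{1-\hat r}{\hat r}(s-\hat r)-(\theta-\lambda)g(\eta).
\]
Combining the last two identities,
\[
\dot W+(\Lambda-\lambda)(J-J^*)=-\gamma\frac{(s-\hat r)^2}{s\hat r}-\big(f(\xi)-f(\eta)\big)(\lambda s-\theta\hat r)-(\theta-\lambda)\big(J^*-g(\eta)\big).
\]
By \eqref{eq:eta}, $\lambda s-\theta\hat r$ has the sign of $\xi-\eta$, and so does $f(\xi)-f(\eta)$. Their product is nonnegative. Since $s\hat r\le1$, (i) follows.

(ii) Because $r$ is decreasing, $\int_\eta^\xi g\le\hat r\int_\eta^\xi f$ for either order of $\xi$ and $\eta$. With \eqref{eq:eta}, this gives
\[
W-\Phi(\xi)\ge\Big(s-\hat r-\hat r\ln\frac s{\hat r}\Big)+(\hat r-s^*)\ln\frac\theta\lambda .
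\]
The first term is nonnegative because $\ln v\le v-1$, and the second by \eqref{eq:signs}.

(iii) Let $(s,\xi)\to(s^*,\xi^*)$. By \eqref{eq:gap}, $\xi-\eta$ stays bounded. If $\xi^*$ is finite, then $\theta=\lambda$ and \eqref{eq:gap} gives $\xi-\eta\to0$. Thus $\eta\to\xi^*$ whether $\xi^*$ is finite or not. It follows that $r\to s^*$ uniformly on the interval between $\eta$ and $\xi$, whose length is bounded. By \eqref{eq:eta},
\[
\int_\eta^\xi g=s^*\int_\eta^\xi f+o(1)=s^*\ln\frac\lambda\theta+o(1).
\]
Since also $\Phi(\xi)\to0$ and $s-\hat r\to0$, we obtain $W\to0$.
\end{proof}

\subsection*{B. Passivity of the network}

Multiply $w$, and hence $Q$, by a positive constant so that $(y^*)^\top Qy^*=1$. Put $b:=Qy^*$. Then $b_i=w_i\lambda_i>0$ and $b^\top y^*=1$. Recall that $Q$ is symmetric and positive semidefinite, with nonnegative entries.

\begin{lemma}[Inequality for increasing paths]\label{lem:path}
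Let $u:[0,T]\to(0,\infty)^n$ be continuously differentiable with $\dot u\ge0$, and let $\mu:=\min_iu_i(0)/y_i^*$. Then
\[
\int_0^T\sum_i\frac{b_i^2\,\dot u_i}{(Qu)_i}\,dt\le\ln\frac{b^\top u(T)}{\mu}.
\]
\end{lemma}

\begin{proof}
Extend $u$ to $[-2,T]$ by setting $u(-2)=0$ and $u(-1)=\mu y^*$ and interpolating linearly on $[-2,-1]$ and $[-1,0]$. The extended path is nondecreasing. Hence the functions $\ell_i:=(Qu)_i/b_i$ are continuous and nondecreasing, with $\ell_i(-2)=0$.

Fix $h>0$ and define
\[
\tau_i:=\max\{t\in[-2,T]\mid \ell_i(t)\le h\},\qquad U_i:=u_i(\tau_i),\qquad M:=b^\top U\in[0,b^\top u(T)].
\]
If $\tau_i\le\tau_j$, the product rule and monotonicity give
\[
\int_{-2}^{\tau_i}u_j\dot u_i\,dt+\int_{-2}^{\tau_j}u_i\dot u_j\,dt=u_i(\tau_i)u_j(\tau_i)+\int_{\tau_i}^{\tau_j}u_i\dot u_j\,dt\ge U_iU_j .
\]
The outer expressions are symmetric in $i$ and $j$, so this inequality holds for all pairs. Multiply it by $Q_{ij}/2\ge0$ and sum. Then apply the Cauchy--Schwarz inequality for the positive semidefinite form $Q$ to obtain
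\[
\sum_i\int_{-2}^{\tau_i}(Qu)_i\dot u_i\,dt\ge\tfrac12U^\top QU\ge\tfrac12\big((y^*)^\top QU\big)^2=\tfrac12M^2 .
\]
Writing $(\cdot)_+$ for the positive part, we conclude that
\begin{align*}
\sum_ib_i\int_{-2}^T(h-\ell_i)_+\dot u_i\,dt&=hM-\sum_i\int_{-2}^{\tau_i}(Qu)_i\dot u_i\,dt\\
&\le\int_0^M(h-v)\,dv\le\int_0^{b^\top u(T)}(h-v)_+\,dv .
\end{align*}
On $[-2,-1]$ we have $u=vy^*$ and $\ell_i=v$, where $v$ runs from $0$ to $\mu$. This interval contributes exactly $\int_0^\mu(h-v)_+dv$ to the left side. The contribution of $[-1,0]$ is nonnegative. Therefore
\[
\sum_ib_i\int_0^T(h-\ell_i)_+\dot u_i\,dt\le\int_\mu^{b^\top u(T)}(h-v)_+\,dv\qquad\text{for all }h>0 .
\]
Multiply by $2h^{-3}$ and integrate over $h>0$. Since $\int_0^\infty2h^{-3}(h-v)_+dh=1/v$ for $v>0$, Tonelli's theorem gives the claim.
\end{proof}

\begin{lemma}[Passivity of the network]\label{lem:net}
Let $x(0)\in\Omega$ with $y(0)\in(0,1)^n$. For every $T\ge0$,
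\[
\int_0^T\sum_ib_i(\Lambda_i-\lambda_i)(J_i-J_i^*)\,dt\ge-K(x(0)),
\]
where
\[
K(x(0)):=b^\top y(0)-1-\ln\min_i\frac{y_i(0)}{y_i^*}+\gamma\sum_iw_iy_i^*\int_0^\infty e_i\,dt .
\]
The quantity $K(x(0))$ is finite and tends to $0$ as $x(0)\to x^*$.
\end{lemma}

\begin{proof}
The last assertion follows from \eqref{eq:e} and $b^\top y^*=1$. By \eqref{eq:J}, $b_iJ_i^*=\gamma w_iy_i^*$. Using also \eqref{eq:force} and the symmetry of $Q$, we find
\[
\sum_ib_i\Lambda_iJ_i=b^\top\dot y+\gamma b^\top y,\qquad
\sum_ib_i\Lambda_iJ_i^*=\gamma b^\top y+\gamma\sum_iw_iy_i^*e_i,\qquad
\sum_ib_i\lambda_iJ_i^*=\gamma .
\]
Hence
\begin{equation}\label{eq:supply}
\sum_ib_i(\Lambda_i-\lambda_i)(J_i-J_i^*)=b^\top\dot y+\gamma-\sum_ib_i\lambda_iJ_i-\gamma\sum_iw_iy_i^*e_i .
\end{equation}
Put $u(t):=\exp(\gamma t)\,y(t)$. Because the recovery rate is common to all groups and $\Lambda\ge By$,
\[
\dot u_i=\exp(\gamma t)\,J_i\Lambda_i\ge J_i(Bu)_i\ge0 .
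\]
Thus $b_i\lambda_iJ_i\le b_i\lambda_i\dot u_i/(Bu)_i=b_i^2\dot u_i/(Qu)_i$. By Lemma \ref{lem:path},
\[
\int_0^T\sum_ib_i\lambda_iJ_i\,dt\le\gamma T+\ln\big(b^\top y(T)\big)-\ln\min_i\frac{y_i(0)}{y_i^*}.
\]
Now integrate \eqref{eq:supply} over $[0,T]$. The terms $\gamma T$ cancel, and $b^\top y(T)-\ln(b^\top y(T))\ge1$ gives the result.
\end{proof}

We restore the group indices in Lemma \ref{lem:group}(i), multiply by $b_i$, sum and integrate. Together with Lemmas \ref{lem:group}(ii) and \ref{lem:net}, this gives, for $x(0)\in\Omega$ with $y(0)\in(0,1)^n$ and all $T\ge0$,
\begin{equation}\label{eq:master}
\sum_ib_i\Phi_i(\xi_i(T))+\int_0^T\sum_ib_iD_i\,dt\le V(x(0)):=\sum_ib_iW_i(s_i(0),\xi_i(0))+K(x(0)).
\end{equation}
The bound $V(x(0))$ is finite. By Lemmas \ref{lem:group}(iii) and \ref{lem:net}, it tends to $0$ as $x(0)\to x^*$ within $\Omega$.

\subsection*{C. Proof of Theorem \ref{thm:main}}

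\noindent\textbf{Case 1: $\rho(B)\le\gamma$.} Let $q>0$ be a left Perron vector of $B$. Since $\dot y_i\le(1-y_i)(By)_i+e_i-\gamma y_i$ and $(By)_i\ge B_{ii}y_i$,
\begin{equation}\label{eq:dfe}
\frac{d}{dt}\,q^\top y\le-\sum_iq_iB_{ii}y_i^2+q^\top e .
\end{equation}
Let $x(0)\in\Omega$. By \eqref{eq:dfe}, \eqref{eq:e} and $B_{ii}>0$, each $y_i^2$ is integrable. Barbalat's lemma gives $y\to0$. Then $\dot\xi_i\to\theta_i>0$, so $z_S\to\mathbf 1$ and $x(t)\to\mathbf{E1}$.

If $x(0)$ is any state close to $\mathbf{E1}$, then \eqref{eq:dfe} and \eqref{eq:e} keep $y(t)$ uniformly small. Hence $\Lambda_i<\theta_i$ at all times, so $z_S$ is nondecreasing, while $z_I$ is nonincreasing. This proves that $\mathbf{E1}$ is stable. Every neighborhood of any other equilibrium contains points of $\Omega$, and their trajectories tend to $\mathbf{E1}$. All other equilibria are therefore unstable.

\medskip
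\noindent\textbf{Case 2: $\rho:=\rho(B)>\gamma$.}

\smallskip
\noindent\emph{Step 1: Existence.} Let $\mathcal A_i(y)$ be $\{1\}$, $[\alpha_i,1]$ or $\{\alpha_i\}$ according as $(By)_i$ is less than, equal to or greater than $\theta_i$. Put
\[
\Gamma(y):=\prod_i\Big\{\frac{a(By)_i}{\gamma+a(By)_i}\ \Big|\ a\in\mathcal A_i(y)\Big\}.
\]
This correspondence has a closed graph and nonempty compact convex values. Let $v>0$ be a right Perron vector of $B$, scaled so that $\gamma+\rho v_i\le\rho$ and $v_i\le\alpha_i\theta_i/(\gamma+\alpha_i\theta_i)$ for all $i$.

Take $y\in\prod_i[v_i,1]$ and $y'\in\Gamma(y)$. If $(By)_i<\theta_i$, then $y_i'\ge\rho v_i/(\gamma+\rho v_i)\ge v_i$. Otherwise $y_i'\ge\alpha_i\theta_i/(\gamma+\alpha_i\theta_i)\ge v_i$. So $\Gamma$ maps this box into itself, and Kakutani's theorem yields a fixed point. The corresponding values $a_i\in\mathcal A_i(y)$ determine $z_S$, and $(y,z_S,0)\in\NE$.

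\smallskip
\noindent\emph{Step 2: Convergence of the force of infection.} Fix any $x^*\in\NE$, with its vector $\lambda$ and its set $\Ind$ of indifferent groups. Consider a trajectory in $\Omega$. By Lemma \ref{lem:basic}, after a shift of time we may assume that $y(0)\in(0,1)^n$ and that each $s_i$ is bounded away from zero.

By \eqref{eq:etadot}, $\dot\eta_i$ is bounded, so $D_i$ is a Lipschitz function of time. It is integrable by \eqref{eq:master}, and hence tends to zero. Thus
\begin{equation}\label{eq:limits}
s_i-r_i(\eta_i)\to0,\qquad(\theta_i-\lambda_i)\big(J_i^*-g_i(\eta_i)\big)\to0 .
\end{equation}
Note also that $\dot x$ and $\ddot x$ are bounded, because the vector field is polynomial and the cube is compact.

Let $i\notin\Ind$. By \eqref{eq:limits}, $\eta_i\to\xi_i^*\in\{\pm\infty\}$ and $s_i\to s_i^*$. By \eqref{eq:gap}, $\xi_i-\eta_i$ is bounded, so $z_{S,i}\to z_{S,i}^*$. Barbalat's lemma gives $\dot y_i\to0$. Therefore $\Lambda_i=(\dot y_i+\gamma y_i)/J_i\to\lambda_i$.

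Let $i\in\Ind$. By \eqref{eq:eta} and \eqref{eq:limits}, $\alpha_i|\xi_i-\eta_i|\le|\ln(s_i/r_i(\eta_i))|\to0$. Hence
\begin{equation}\label{eq:sigma}
\sigma_i:=s_i-r_i(\xi_i)\to0 .
\end{equation}
The quantity $r_i(\xi_i)=\gamma/(\gamma+\lambda_ia_i)$ is a smooth function of $z_{S,i}\in[0,1]$. So $\ddot\sigma_i$ is bounded, and $\dot\sigma_i\to0$. From \eqref{eq:node} with $\theta_i=\lambda_i$,
\[
\dot\sigma_i=-(\gamma+\lambda_ia_i)\sigma_i+\big(a_is_i-r_i'(\xi_i)\big)(\lambda_i-\Lambda_i).
\]
The factor $a_is_i-r_i'(\xi_i)\ge\alpha_is_i$ is bounded away from zero, so again $\Lambda_i\to\lambda_i$.

We have shown that $\Lambda(t)\to By^*$ for every choice of $x^*\in\NE$. The trajectory does not depend on this choice, so all points of $\NE$ have the same force of infection $\lambda$.

\smallskip
\noindent\emph{Step 3: Convergence of the state.} Let $y'$ and $y''$ be limits of $y(t)$ along sequences $t_l'\to\infty$ and $t_l''\to\infty$, and put $k:=y'-y''$. By Step 2, $k_i=0$ for $i\notin\Ind$. Since $By=\Lambda-e\to\lambda$, we also have $Qk=0$. Therefore
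\[
\frac{d}{dt}\sum_iw_ik_i\xi_i=\sum_iw_ik_i(\lambda_i-\Lambda_i)=k^\top Q(y^*-y)-\sum_iw_ik_ie_i=-\sum_iw_ik_ie_i .
\]
The right side is integrable by \eqref{eq:e}, so
\begin{equation}\label{eq:cons}
\sum_iw_ik_i\big(\xi_i(t_l')-\xi_i(t_l'')\big)\to0 .
\end{equation}
For each $i$ with $k_i\ne0$, \eqref{eq:sigma} gives $r_i(\xi_i(t_l''))-r_i(\xi_i(t_l'))\to k_i$. As $r_i$ is decreasing and Lipschitz,
\[
\liminf_{l\to\infty}\,k_i\big(\xi_i(t_l')-\xi_i(t_l'')\big)\ge\frac{k_i^2}{\sup|r_i'|}>0 .
\]
This contradicts \eqref{eq:cons} unless $k=0$. Hence $y(t)$ converges.

For $i\in\Ind$, \eqref{eq:sigma} now shows that $\gamma/(\gamma+\lambda_ia_i)$ converges, and so does $z_{S,i}$. Thus $x(t)$ has a limit, which must be an equilibrium. At this limit $\Lambda=\lambda$, $z_I=0$, and $z_{S,i}=z_{S,i}^*$ for $i\notin\Ind$. It therefore belongs to $\NE$.

\smallskip
\noindent\emph{Step 4: Stability.} Let $x^*\in\NE$, and let $x(0)\to x^*$ within $\Omega$. By \eqref{eq:master}, $\sup_t\Phi_i(\xi_i(t))\to0$ for every $i$. Since $\Phi_i$ increases strictly away from $\xi_i^*$ and $z_I$ is nonincreasing,
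\begin{equation}\label{eq:zclose}
\sup_{t\ge0}\big(\|z_S(t)-z_S^*\|+\|z_I(t)\|\big)\to0 .
\end{equation}
For small $\delta>0$, consider the box $\{y\mid(1-\delta)y^*\le y\le(1+\delta)y^*\}\subset(0,1)^n$. If $(z_S,z_I)=(z_S^*,0)$, then on its faces
\begin{align*}
y_i=(1+\delta)y_i^*\ &\Rightarrow\ \dot y_i\le-(1+\delta)\delta\,y_i^*a_i^*\lambda_i<0,\\
y_i=(1-\delta)y_i^*\ &\Rightarrow\ \dot y_i\ge(1-\delta)\delta\,y_i^*a_i^*\lambda_i>0 .
\end{align*}
By compactness, these strict signs persist for $(z_S,z_I)$ near $(z_S^*,0)$. In view of \eqref{eq:zclose}, $y(t)$ never leaves the box once $x(0)$ is close enough to $x^*$. This proves stability for initial states in $\Omega$. It extends to the whole cube because $\Omega$ is dense and solutions depend continuously on their initial states.

Since $\lambda$ is constant on $\NE$, this set is closed. An equilibrium outside $\NE$ thus has positive distance from it. Each neighborhood of that equilibrium contains points of $\Omega$, whose trajectories tend to $\NE$, so the equilibrium is unstable. This proves (ii).

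\smallskip
\noindent\emph{Step 5: Uniqueness.} On $\NE$ we have $y_i=a_i\lambda_i/(\gamma+a_i\lambda_i)$, so $y_i$ and $z_{S,i}$ determine each other. For $i\notin\Ind$, both are fixed by \eqref{eq:nash}. The difference of the $y$-components of two points of $\NE$ is therefore supported in $\Ind$, and it lies in the kernel of $B$. It vanishes if the columns indexed by $\Ind$ are independent.

Independence is clear if $A$ is nonsingular. It also holds if $|\Ind|\le1$, because $B$ has no zero column. Finally, for each index set $S$ whose columns are dependent, fix a nonzero vector $k^S$ supported in $S$ with $Bk^S=0$. If $\Ind=S$, then
\[
\sum_iw_ik_i^S\theta_i=\sum_iw_ik_i^S\lambda_i=(k^S)^\top Qy^*=0 .
\]
So $\theta$ lies on one of finitely many hyperplanes. They depend only on $B$, since the irreducible matrix $B$ determines $w$ up to a factor. This proves (iii). \qed

\subsection*{D. Proof of Proposition \ref{prop:network}}

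For $y\in(0,1)^n$ put
\[
\hat a_i(y):=\frac{\gamma y_i}{(1-y_i)(By)_i}.
\]
When $z_I=0$, we have $\dot y_i=0$ exactly if $a_i=\hat a_i(y)$. Let $\rho:=\rho(B)$. Choose a right Perron vector $v>0$ so small that $\hat a_i(v)=\gamma/(\rho(1-v_i))\in(0,1)$ for all $i$.

\smallskip
(i) Take $\theta:=Bv$ and any $\alpha_i\in(0,\hat a_i(v))$. Then there is an endemic Nash equilibrium with $y^*=v$ and $z_S^*\in(0,1)^n$. It lies in the relative interior of the invariant face $z_I=0$. On this face its Jacobian is
\[
\begin{bmatrix}H&P_1\\-P_2B&0\end{bmatrix},\qquad
P_1=\diag\big((1-v_i)(1-\alpha_i)\theta_i\big),\quad P_2=\diag\big(\kappa_iz_{S,i}^*(1-z_{S,i}^*)\big),
\]
where $H$ does not depend on $\kappa$. Given $\omega>0$, choose $\kappa$ so that $P_1P_2=\omega^2I$. The eigenvalues are then the numbers $\omega\zeta$ for which
\[
\det\big(\zeta^2I-\omega^{-1}\zeta H+B\big)=0 .
\]
As $\omega\to\infty$, the roots $\zeta$ of this monic polynomial tend to the numbers $\pm\sqrt{-\mu}$, where $\mu$ ranges over the eigenvalues of $B$. If $\mu\notin[0,\infty)$, one of the two square roots has positive real part. The equilibrium is therefore unstable for large $\omega$.

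\smallskip
(ii) Let $Bk=-\mu k$ with $\mu>0$ and $k\ne0$ real. Scale $k$ so that $y^\pm:=v\pm k\in(0,1)^n$ and $a_i^\pm:=\hat a_i(y^\pm)\in(0,1)$. The forces of infection $\Lambda^\pm:=By^\pm=\rho v\mp\mu k$ are different.

If $k_i>0$, then $\Lambda_i^+<\Lambda_i^-$ and $a_i^+>a_i^-$. Both inequalities are reversed if $k_i<0$, and both become equalities if $k_i=0$. Set
\[
\theta_i:=\min(\Lambda_i^+,\Lambda_i^-),\qquad\alpha_i:=\min(a_i^+,a_i^-),\qquad z_{S,i}^\pm:=\frac{a_i^\pm-\alpha_i}{1-\alpha_i}.
\]
In each of the states $(y^\pm,z_S^\pm,0)$, every group has either $\Lambda_i=\theta_i$, or $\Lambda_i>\theta_i$ and $z_{S,i}=0$. Both states belong to $\NE$.

\smallskip
The final assertion follows from Theorem \ref{thm:main}, because $B$ has a negative eigenvalue whenever a reciprocal network violates Assumption \ref{ass:psd}. \qed

\subsection*{E. Proof of Proposition \ref{prop:hopf}}

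At an endemic Nash equilibrium both groups face $\Lambda=2(y_1+y_2)>0$, and $y_i=a_i\Lambda/(\gamma_i+a_i\Lambda)$. Hence
\[
\frac{2a_1}{1+a_1\Lambda}+\frac{2a_2}{3+a_2\Lambda}=1 .
\]
If $\Lambda<1$, then $a_1=a_2=1$ and the left side exceeds $3/2$. If $\Lambda>1$, then $a_1=1/9$ and the left side is below $1/5+1/2$. So $\Lambda=1$, which forces $a_2=1$ and $a_1=1/3$. The unique endemic Nash equilibrium is thus
\[
y^*=(1/4,1/4),\qquad z_S^*=(1/4,1),\qquad z_I=0 .
\]

Its Jacobian is block triangular. The variables $z_{S,2}$, $z_{I,1}$ and $z_{I,2}$ contribute the negative eigenvalues $-\kappa_2(\theta_2-1)$, $-\nu_1$ and $-\nu_2$. The block for $(y_1,y_2,z_{S,1})$ and its characteristic polynomial are
\[
\begin{bmatrix}-5/6&1/2&2/3\\3/2&-5/2&0\\-3\kappa_1/8&-3\kappa_1/8&0\end{bmatrix},\qquad
\zeta^3+\frac{10}3\zeta^2+\Big(\frac43+\frac{\kappa_1}4\Big)\zeta+\kappa_1 .
\]
By the Routh--Hurwitz criterion, all roots have negative real part if $\frac{10}3(\frac43+\frac{\kappa_1}4)>\kappa_1$, that is, if $\kappa_1<80/3$. For $\kappa_1>80/3$, two roots have positive real part and the third is negative. At $\kappa_1=80/3$ the polynomial equals $(\zeta+10/3)(\zeta^2+8)$. Implicit differentiation at $\zeta=\mathrm i\sqrt8$ gives
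\[
\operatorname{Re}\frac{d\zeta}{d\kappa_1}=-\operatorname{Re}\frac{\zeta+4}{8\zeta(\zeta+10/3)}=\frac3{688}>0 .
\]

Now let $\kappa_1>80/3$, and suppose that a trajectory starting in the open cube converges. Its limit is an equilibrium with $z_I=0$. The limit satisfies \eqref{eq:nash}, because $\dot\xi_i=\theta_i-\Lambda_i$. It is not $\mathbf{E1}$, because $y_1(t)>0$ and $\dot y_1\ge(2(1-y_1)a_1-1)y_1\ge y_1/2$ near $\mathbf{E1}$. The trajectory therefore lies in the stable manifold of the endemic Nash equilibrium. This equilibrium is hyperbolic, and its stable manifold has codimension two. That manifold and the boundary of the cube both have measure zero, which proves the last claim. \qed

\end{document}
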